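# Multi-Group Learning with a Bounded Number of Samples per Group

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group that trains its own classifier needs $O(d/\varepsilon^2)$ examples, however large the surrounding population is. When overlapping groups share one predictor, the known agnostic guarantees demand more from each group as groups become smaller and more numerous. We ask whether this is necessary when every input belongs to at most $k$ groups, and show that it is not. Our algorithm uses $O\big((d+\log k+\log(1/\delta))/(\gamma\varepsilon^2)\big)$ samples and an ERM oracle for a hypothesis class of VC dimension $d$. Each group of probability at least $\gamma$ then has conditional excess risk at most $\varepsilon$ with probability $1-\delta$. No logarithms are hidden, so the expected number of samples required in a group is independent of $\gamma$. A matching lower bound holds for group classes of VC dimension two, so VC dimension cannot replace membership. We also show that sleeping Prod, the aggregation rule previously used here, fails already for $k=2$. Our main tool is a polynomial-time leave-one-out rule for sleeping experts whose regret depends on how many experts are awake together, and not on their total number.

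## 1 Introduction

Consider a service that predicts whether a user will like an item. The interactions of each user form a group, and so do those of each item. There may be billions of groups, but every input lies in only two. As the service grows, the amount of data about a given user stays roughly fixed. That user could fit a private model whose accuracy does not depend on how many other users exist. It is natural to ask a shared model to do as well.

Multi-group learning (Rothblum and Yona, 2021; Tosh and Hsu, 2022) formalizes such requests. Let $\mathcal G$ be a class of subsets of $\mathcal X$, let $\mathcal H\subseteq\{-1,+1\}^{\mathcal X}$ have VC dimension $d$, and let $\ell:\{-1,+1\}^2\to[0,1]$ be a loss. For a group $g$ of probability $p_g>0$ and a randomized predictor $Q$, put

$$R_g(Q)=\mathbb E[\ell(Q(X),Y)\mid X\in g],\qquad \mathrm{Err}_g(Q)=R_g(Q)-\inf_{h\in\mathcal H}R_g(h).$$

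Okoroafor (2026) studies classes of *membership at most $k$*, in which no input lies in more than $k$ groups. There the assumption serves a computational purpose: it lets an empirical risk minimization (ERM) oracle for $\mathcal H$ replace an oracle over group–hypothesis pairs. For $\mathrm{Err}_g\le\varepsilon$ on groups of probability at least $\gamma$, Theorem 5.5 of that paper asks for a sample size $n$ with

$$\gamma n\ \gtrsim\ \big(d\log n+\log(k/(\gamma\delta))\big)/\varepsilon^2. \tag{1}$$

The left side is the expected number of samples in a group of probability $\gamma$. If it stays bounded while $\gamma\to0$, the guarantee is lost.

The factor $\log n$ can be removed by chaining. The term $\log(1/\gamma)$ has two sources. One is a union bound, and this is unavoidable if all groups must succeed together: among very many small groups, some receive no data. We therefore ask for the guarantee that a group has when it learns alone:

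$$\Pr\{\mathrm{Err}_g(Q)>\varepsilon\}\le\delta\quad\text{for every distribution and every }g\in\mathcal G\text{ with }p_g\ge\gamma. \tag{2}$$

The learner outputs a single $Q$ and is not told $g$. The second source survives this change. Conflicts between groups are resolved by a sleeping-experts algorithm, which charges each group the logarithm of the total number of experts. This raises three questions.

1. *Can (2) be achieved with a number of samples per group that is independent of $\gamma$?*
2. *If so, is bounded membership the reason, or would bounded VC dimension of $\mathcal G$ suffice?*
3. *Would a sharper analysis of the existing algorithm be enough?*

We answer the first question affirmatively and determine the sample complexity up to a constant factor. Bounded VC dimension does not suffice, and the aggregation rule has to be changed.

### 1.1 Main results

Throughout, $k\ge2$, $d\ge1$, $J=\lceil\log_2k\rceil$, and $C,c>0$ are absolute constants.

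**Theorem 1.1 (Optimal number of samples per group).** *Let $\varepsilon,\delta,\gamma\in(0,1)$.*

*(a) Upper bound. Suppose that $\mathcal G$ has membership at most $k$ and that the groups containing an input can be listed. Algorithm 1 satisfies (2) with*

$$n\le C\,\frac{d+\log k+\log(1/\delta)}{\gamma\varepsilon^2}$$

*samples and at most $2k/\gamma$ ERM calls over $\mathcal H$. Each prediction takes $\mathrm{poly}(n,k)$ operations and no ERM calls.*

*(b) Lower bound. Let $\varepsilon\le10^{-3}$, $\delta\le1/32$ and $\gamma\le1/(2k)$. There are a class $\mathcal G$ of membership at most $k$ and VC dimension at most $2$, and a class $\mathcal H$ of VC dimension $d$, for which every learner satisfying (2) under the zero-one loss needs at least $c\,(d+\log k+\log(1/\delta))/(\gamma\varepsilon^2)$ samples.*

Sharing a predictor thus costs a group $\Theta(\log k/\varepsilon^2)$ additional samples in the worst case. With $k=\lfloor1/(2\gamma)\rfloor$, part (b) shows that the term $\log(1/\gamma)$ is necessary if one assumes only that $\mathcal G$ has VC dimension two.

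Part (a) also recovers the simultaneous guarantee (1), without its factor $\log n$. At most $k/\gamma$ groups have $p_g\ge\gamma$, so it suffices to replace $\delta$ by $\delta\gamma/k$.

The upper bound rests on a statement about arbitrary labels. Take $n$ points and any finite set of experts. Expert $i$ is awake on a set $S_i$ of $n_i$ points, where it gives advice $h_i(x)\in\{-1,+1\}$. A *leave-one-out rule* predicts the label $y_x$ from all awake sets, all advice, and the other $n-1$ labels.

**Theorem 1.2 (Leave-one-out sleeping experts).** *Suppose that at most $k$ experts are awake at each point, and let $\lambda\in(0,1]$. Algorithm 2 is a randomized leave-one-out rule that uses $\mathrm{poly}(n,k)$ operations. For every labeling and every expert $i$, its predictions satisfy*

$$\sum_{x\in S_i}\big(\mathbb E\,\ell(\widehat y_x,y_x)-\ell(h_i(x),y_x)\big)\le6\lambda n_i+\frac{1000J}{\lambda}.$$

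In particular, if every expert is awake at most $m$ times, then regret $O(\sqrt{m\log k})$ is attainable against all of them.

Our last result explains why we change the aggregation rule, and why (2) asks the same accuracy of large and small groups.

**Proposition 1.3 (Two limitations).** *Let $\mathcal H$ consist of the two constant classifiers, with the zero-one loss.*

*(a) For every $m\ge1$ there are $\gamma>0$, a class of membership $2$, a distribution giving all groups probability at least $\gamma$, and a group $g$ with the following property. Sleeping Prod, given the best hypothesis of every group and $T\le m/\gamma$ samples, has $\mathbb E\,\mathrm{Err}_g\ge1/3$.*

*(b) Let $\mathcal G$ consist of $1/\gamma$ singletons and their union $\mathcal X$. Let $\varepsilon\le1/8$ and $\gamma\varepsilon\le\varepsilon_0\le\varepsilon$. Suppose that, whenever the inputs are uniform, a learner has excess risk at most $\varepsilon$ on each singleton and at most $\varepsilon_0$ on $\mathcal X$, each with probability at least $3/4$. Then it uses at least $\log(\varepsilon/(8\varepsilon_0))/(96\gamma\varepsilon^2)$ samples.*

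Learning alone from $1/(\gamma\varepsilon^2)$ samples, the whole population would reach accuracy of order $\varepsilon\sqrt\gamma$. By part (b), insisting on that accuracy brings back the factor $\log(1/\gamma)$.

### 1.2 Related work

**Multi-group learning.** The reduction to sleeping experts is due to Blum and Lykouris (2020) in the online setting and to Tosh and Hsu (2022) in the batch setting. For finite classes it gives conditional excess risk of order $\sqrt{\log(|\mathcal G||\mathcal H|)/(np_g)}$. Sun et al. (2026) refine it, obtain fast rates under a Bernstein condition, and show that the dependence on $\log|\mathcal G|$ cannot be improved in general. The closest work is Okoroafor (2026), who replaces $|\mathcal G|$ by $O(k/\gamma)$ under bounded membership. We keep that paper's selection of heavy groups and its training of one hypothesis per group, and replace its aggregation step.

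**Guarantees for a fixed group.** Bergam, Deng and Hsu (2026a,b) distinguish simultaneous guarantees from guarantees like (2), for a group chosen independently of the sample. Their focus is the group-realizable case. The first paper announced bounds with no term for the group class, using an orientation lemma that the transductive lower bound of the second paper contradicts. The second paper records such bounds, up to logarithms, for realizable statistical learning (see also Ardeshir et al., 2026). It notes that the known agnostic rates depend on the complexity of the group class. Theorem 1.1 determines this dependence in terms of membership.

**Sleeping experts.** The standard bounds (Freund et al., 1997; Gaillard, Stoltz and van Erven, 2014) charge expert $i$ a term $\log(1/\pi_i)$, for a prior $\pi$ over all experts. In the bandit setting, Nguyen and Mehta (2024) exploit a bound on the number of awake arms, and retain a logarithm of the total number.

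**Techniques.** Charging regret to information gained about a hidden comparator is the method of Russo and Van Roy (2016). Lattimore and Szepesvári (2019) use it with general potentials and minimax duality. Our trace bound is modeled on Foster's (1949) theorem on effective resistances, and our budget vectors follow the viewpoint of Blackwell (1956). The passage from leave-one-out to high-probability bounds is the argument of Aden-Ali et al. (2023), carried to agnostic learning by Dughmi, Kalayci and York (2025). The new ingredients are the potential of Section 4 and the inequality it satisfies.

### 1.3 Technical overview

**The obstacle.** Prod conserves total weight, so few groups can gain much weight and most have small regret. A particular group can still do badly. Its neighbors may gain weight as quickly as it does, at the expense of their own neighbors, and so on.

**Local uncertainty.** By duality, imagine that the group on which we will be judged is random, with posterior $\mu$. The usual analysis charges regret to the entropy of $\mu$. To predict at $x$, however, we only need $\mu$ restricted to the groups containing $x$, which has entropy at most $\log k$. We therefore measure uncertainty separately at each point. The difficulty is to show that a label causing regret at one point also reduces uncertainty at many others.

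**Effective resistance.** For $k=2$, experts are vertices and points are edges. A label causes regret if it changes the relative weights of the two ends of its edge. The total loss of uncertainty is then at least of the order of the effective conductance between those ends. With equal weights, Foster's theorem says that the effective resistances of all edges sum to less than the number of vertices. This bounds the remaining cost by a constant per expert. Lemma 4.3 proves a version for arbitrary weights and arbitrary $k$.

**The lower bound.** The groups are lines in a finite plane, and one hidden line has biased labels. With few samples, it cannot be told apart from the other $k-1$ lines through the test point.

## 2 Preliminaries

**Predictors and oracles.** A randomized predictor outputs the label $s$ at $x$ with probability $Q_x(s)$, and its risks average over this draw. An ERM call returns a hypothesis minimizing the loss on a given sample. An operation is an arithmetic operation or comparison on reals, a square root, an exponential, a random draw, a hypothesis evaluation, or a listing of the groups containing an input. We make the usual measurability assumptions.

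**Sleeping experts.** In Theorem 1.2, delete experts that are never awake, and delete points with no awake expert, predicting $+1$ there. This affects no regret and leaves $N\le nk$ experts. Let $I(x)$ be the set of experts awake at $x$, and let $z(y)=\ell(-1,y)-\ell(+1,y)\in[-1,1]$. Predicting $+1$ with probability $u$ incurs the regret vector $r(x,y,u)\in[-1,1]^N$, where

$$r_i(x,y,u)=\mathbf 1\{x\in S_i\}\,z(y)\,\big(\mathbf 1\{h_i(x)=+1\}-u\big).$$

*Sleeping Prod* starts from equal weights and follows an awake expert drawn in proportion to its weight. It then multiplies weight $i$ by $1+\eta r_i$, for a fixed $\eta\in(0,1/2]$. Its output is the average of its predictors over the rounds.

**Two probabilistic facts.** The first is the standard VC bound. It covers our losses by contraction, since they are affine in $h(x)$; see Boucheron, Bousquet and Lugosi (2005, Section 3).

**Lemma 2.1.** *For $\kappa\ge1$, ERM over $\mathcal H$ on $m$ independent examples has excess risk at most $C\sqrt{(d+\kappa)/m}$ with probability at least $1-e^{-\kappa}$.*

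**Lemma 2.2.** *Let $\xi_1,\dots,\xi_T\in[-1,1]$ be adapted to a filtration, with conditional expectations $\mathbb E_{t-1}$. For $\lambda\in(0,1]$, with probability at least $1-e^{-\kappa}$,*

$$\sum_t\xi_t\le\sum_t\big(\mathbb E_{t-1}\xi_t+\lambda\,\mathbb E_{t-1}\xi_t^2\big)+\kappa/\lambda.$$

*Proof.* Since $e^a\le1+a+a^2$ on $[-1,1]$, the exponential of $\sum_t(\lambda\xi_t-\lambda\mathbb E_{t-1}\xi_t-\lambda^2\mathbb E_{t-1}\xi_t^2)$ has mean at most one. Apply Markov's inequality. ∎

## 3 Learning with few samples per group

This section gives the learner of Theorem 1.1(a), using Theorem 1.2 as a black box.

> **Algorithm 1: per-group learning with an ERM oracle for $\mathcal H$**
>
> 1. Set $T=\lceil C(d+\log k+\log(1/\delta))/(\gamma\varepsilon^2)\rceil$ and $\lambda=\varepsilon/100$.
> 2. Draw $T$ examples and keep the groups that contain at least $\gamma T/2$ of them. For each kept group $g$, compute $\widehat h_g$ by ERM on its examples.
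> 3. Draw and store fresh examples $Z_t=(X_t,Y_t)$, $t=1,\dots,2T$.
> 4. Define a predictor $Q^t$ as follows. Given $x$, list $X_1,\dots,X_{t-1},x$ in uniformly random order, treating repeated inputs as distinct points. Let each kept group $g$ be an expert, awake on $g$, with advice $\widehat h_g$. Predict at $x$ by Algorithm 2.
> 5. Return $Q=\frac1T\sum_{t=T+1}^{2T}Q^t$.

**Proof outline of Theorem 1.1.** Each $\widehat h_g$ is nearly optimal on its group by Lemma 2.1. We then consider the regret of $Q^t$ on $Z_t$ in both directions of time. Given the past, its mean is a difference of population risks. Given the future and the unordered first $t$ examples, its mean is an average leave-one-out regret, which Theorem 1.2 controls. In both directions only examples in $g$ contribute variance. The full proof of part (a) is in Appendix A. Part (b), proved in Appendix C, combines a second-moment calculation for a hidden line with the single-group lower bound.

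## 4 Leave-one-out aggregation

This section proves Theorem 1.2. The algorithm keeps a nonnegative *budget* for each expert and moves the budgets so that they pay for regret on average. The three lemmas below are proved in Appendix B.

### 4.1 The potential

For $\mu\in(0,\infty)^N$ and $\theta\ge0$, define

$$W_x=\sum_{i\in I(x)}\mu_i,\qquad W_x^+=\sum_{i\in I(x):\,h_i(x)=+1}\mu_i,\qquad F_i(\theta)=\sum_{x\in S_i}\frac{W_x}{W_x+\theta}.$$

The *vote* at $x$ is $W_x^+/W_x$. Our potential is

$$\Phi(\mu)=\sum_i\sum_{j=1}^J\mu_i\sqrt{n_iF_i(2^j\mu_i)}+J\sum_xW_x^+\Big(1-\frac{W_x^+}{W_x}\Big)+J\sum_x\sum_{i\in I(x)}\sqrt{\frac{\mu_iW_x}{k}}. \tag{3}$$

The first sum plays the role of local entropy. It counts the points where expert $i$ has a share of about $2^{-j}$ or less, and the square root emphasizes these points when they are rare. The second sum measures uncertainty about the advice. The third handles shares below $1/k$.

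Every term is the perspective of a concave function composed with a linear map. Hence $\Phi$ is concave, homogeneous of degree one, and smooth on $(0,\infty)^N$. We have $F_i\le n_i$, $\sum_{i\in I(x)}\sqrt{\mu_iW_x/k}\le W_x$, and $\sum_xW_x=\sum_i\mu_in_i$, so

$$0\le\Phi(\mu)\le3J\sum_i\mu_in_i. \tag{4}$$

**Proposition 4.1 (The potential pays for regret).** *Let $U$ be a set of points. For each $x\in U$, let $\mu=\nu^{x,+}+\nu^{x,-}$ be a splitting into positive vectors, and let $u_x$ be the vote under $\mu$. For every $\eta>0$,*

$$\sum_{x\in U}\sum_{s=\pm1}\langle\nu^{x,s},r(x,s,u_x)\rangle\le\eta\sum_{x\in U}\big[\Phi(\mu)-\Phi(\nu^{x,+})-\Phi(\nu^{x,-})\big]+\frac{486\|\mu\|_1}{\eta}.$$

The proof passes through a quadratic form. Fix $\mu$, and for $f\in\mathbb R^N$ let $\bar f_x=\sum_{i\in I(x)}\mu_if_i/W_x$. For $i\in I(x)$, put

$$v_x(i)=\mu_i\big(\mathbf 1\{h_i(x)=+1\}-W_x^+/W_x\big),\qquad b_{ix}=\min\Big\{J,\sqrt{\frac{n_i}{F_i(W_x)}}\Big\}+J\sqrt{\frac{W_x}{k\mu_i}},$$

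and put $v_x(i)=0$ for other $i$. Then $\sum_iv_x(i)=0$ and $|v_x(i)|\le\mu_i$. Define

$$L(f)=\sum_x\sum_{i\in I(x)}\mu_ib_{ix}(f_i-\bar f_x)^2,\qquad \mathcal E(f)=L(f)+J\sum_x\frac{\langle v_x,f\rangle^2}{W_x}.$$

We identify quadratic forms with their symmetric matrices, and multiply vectors coordinatewise.

**Lemma 4.2 (Curvature).** *For $f\in(-1,1)^N$,*

$$\Phi(\mu)-\Phi\big(\mu(1+f)/2\big)-\Phi\big(\mu(1-f)/2\big)\ge\mathcal E(f)/27.$$

**Lemma 4.3 (Total resistance).** *For every $\iota>0$,*

$$\sum_xv_x^\top(\mathcal E+\iota\,\mathrm{Id})^{-1}v_x\le72\|\mu\|_1.$$

*Proof of Proposition 4.1.* Write $\nu^{x,\pm}=\mu(1\pm f^x)/2$. Since $v_x$ sums to zero, the contribution of $x$ to the left side is $\frac12(z(+1)-z(-1))\langle v_x,f^x\rangle$. This is at most

$$|\langle v_x,f^x\rangle|\le\frac{\eta}{27}\big(\mathcal E(f^x)+\iota\|f^x\|_2^2\big)+\frac{27}{4\eta}\,v_x^\top(\mathcal E+\iota\,\mathrm{Id})^{-1}v_x.$$

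Sum over $x\in U$, apply the two lemmas, and let $\iota\to0$. ∎

### 4.2 From the potential to an algorithm

Let

$$\mathcal B=\{B\in[0,\Lambda]^N:\ \langle\mu,B\rangle\ge\Phi(\mu)\text{ for all }\mu\in(0,\infty)^N\},$$

where $\Lambda\ge3Jn$ is a bound of size $\mathrm{poly}(n,k)$ fixed in Appendix B. This set is convex, and it contains $(3Jn_i)_i$ by (4).

A *plan* for a set $U$ of points specifies, for each $x\in U$, a prediction $u_x\in[0,1]$ and two successor budgets $B^{x,+},B^{x,-}\in\mathcal B$.

**Lemma 4.4 (One step).** *Let $\eta\in(0,1]$. Given $B\in\mathcal B$ and $U$, a deterministic procedure with $\mathrm{poly}(n,k)$ operations finds a plan such that, for every expert $i$ and every $y\in\{-1,+1\}^U$,*

$$\sum_{x\in U}\big[r_i(x,y_x,u_x)+\eta(B_i^{x,y_x}-B_i)\big]\le\frac{500}{\eta}. \tag{5}$$

**Proof outline.** A mixture of the constraints (5) determines a vector $\mu$ and a splitting of it at each point. We answer with the vote and the gradients of $\Phi$ at the two parts. Proposition 4.1 shows that this satisfies the mixed constraint. Multiplicative weights then produces a plan satisfying all the constraints.

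> **Algorithm 2: leave-one-out prediction at a point $x$**
>
> 1. Set $\eta=\lambda/J$ and $B=(3Jn_i)_i$, and let $U$ be the set of all points. Draw $\tau$ uniformly from $\{1,\dots,\lceil n/2\rceil\}$.
> 2. Repeat $\tau-1$ times: compute the plan for $(B,U)$, draw $x'$ uniformly from $U\setminus\{x\}$, replace $B$ by $B^{x',y_{x'}}$, and delete $x'$ from $U$.
> 3. Compute the plan for $(B,U)$ and predict $+1$ with probability $u_x$.

*Proof of Theorem 1.2.* The algorithm never reads $y_x$, and it computes at most $n$ plans. Fix the labels and let $m=\lceil n/2\rceil$.

Consider the process that visits all points in a uniformly random order $x_1,x_2,\dots$, each time predicting and updating according to the plan for the current budget and the unvisited points. Let $B^t$ be the budget before step $t$, and let $r^t$ be the regret vector of that step. For $t\le m$, the point $x_t$ is conditionally uniform on a set of size $n-t+1\ge m$. Hence (5) gives

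$$\mathbb E\big[r_i^t+\eta(B_i^{t+1}-B_i^t)\big]\le\frac{500}{\eta m}.$$

Summing and using $B_i^{m+1}\ge0$, we get $\sum_{t\le m}\mathbb E\,r_i^t\le3\eta Jn_i+500/\eta$.

Let $\tau$ be uniform on $\{1,\dots,m\}$ and independent of the order. Then $x_\tau$ is a uniform point. Conditionally on $x_\tau=x$, the process up to step $\tau$ has the law of Algorithm 2 at $x$. The leave-one-out regret therefore equals

$$n\,\mathbb E\,r_i^\tau=\frac nm\sum_{t\le m}\mathbb E\,r_i^t\le6\eta Jn_i+\frac{1000}{\eta}=6\lambda n_i+\frac{1000J}{\lambda}.\qquad∎$$

## 5 Discussion

Bounded membership has a statistical meaning that VC dimension does not capture. It lets every group reach a prescribed accuracy from its stand-alone sample size plus $O(\log k/\varepsilon^2)$ examples, in a population of any size.

Our predictor is randomized, stores its sample, and solves a sequence of games for each prediction. We have not optimized the constants or the polynomial running time. Three questions remain. Can the same guarantee be met by a deterministic predictor that is cheap to evaluate? Is there an oracle-efficient analogue with rate $1/\varepsilon$ under group realizability? Finally, when groups ask for different accuracies, is the logarithm of their ratio in Proposition 1.3(b) the only additional cost?

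## Appendix A. Proof of Theorem 1.1(a)

The first sample has at most $kT$ incidences between examples and groups, so at most $2k/\gamma$ groups are kept. A prediction draws $t$ and runs Algorithm 2 once. This gives the computational claims.

Fix $g$ with $p=p_g\ge\gamma$, and put $\kappa=\log(5/\delta)$. We use five events, each failing with probability at most $\delta/5$.

*Training.* By the Chernoff bound, $g$ contains at least $pT/2$ examples of the first sample, except with probability $e^{-pT/8}\le\delta/5$. In that case $g$ is kept. Given their number, these examples are independent draws from the conditional distribution on $g$. For $C$ large, Lemma 2.1 gives $\mathrm{Err}_g(\widehat h_g)\le\varepsilon/2$. From now on, condition on a first sample for which both events hold.

For $T<t\le2T$, let

$$\xi_t=\mathbf 1\{X_t\in g\}\Big(\sum_sQ^t_{X_t}(s)\,\ell(s,Y_t)-\ell(\widehat h_g(X_t),Y_t)\Big),\qquad c_t=\sum_{j\le t}\mathbf 1\{X_j\in g\}.$$

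*Forward in time.* Given $Z_1,\dots,Z_{t-1}$, the mean of $\xi_t$ is $p(R_g(Q^t)-R_g(\widehat h_g))$, and its second moment is at most $p$. Lemma 2.2 applied to $-\xi_t$ gives

$$pT\big(R_g(Q)-R_g(\widehat h_g)\big)\le\sum_t\xi_t+\lambda pT+\kappa/\lambda.$$

*Backward in time.* Let $\mathcal F_t$ be generated by the multiset $\{Z_1,\dots,Z_t\}$ and by $Z_{t+1},\dots,Z_{2T}$. These $\sigma$-fields grow as $t$ decreases. Because Algorithm 1 lists its inputs in random order, $Q^t$ depends only on the multiset $\{Z_1,\dots,Z_{t-1}\}$. So $\xi_t$ is $\mathcal F_{t-1}$-measurable.

Given $\mathcal F_t$, the example $Z_t$ is a uniform member of the multiset. Theorem 1.2, averaged over the random order, yields

$$\mathbb E[\xi_t\mid\mathcal F_t]\le\frac{6\lambda c_t+1000J/\lambda}{t}.$$

Also $\mathbb E[\xi_t^2\mid\mathcal F_t]\le c_t/t$. Since $\sum_{t=T+1}^{2T}1/t\le1$, Lemma 2.2 in reverse time gives

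$$\sum_t\xi_t\le7\lambda c_{2T}+(1000J+\kappa)/\lambda.$$

*Combining the bounds.* Lemma 2.2 with parameter $1$ gives $c_{2T}\le4pT+\kappa$. On all five events,

$$R_g(Q)-R_g(\widehat h_g)\le29\lambda+\frac{1000J+9\kappa}{\lambda pT}\le\frac\varepsilon2$$

for $C$ large. Thus $\mathrm{Err}_g(Q)\le\varepsilon$. ∎

## Appendix B. Proofs for Section 4

### B.1 Proof of Lemma 4.2

For a positive random variable $V$ of mean one, Cauchy–Schwarz gives

$$\mathbb E\frac1V-1=\mathbb E\frac{(V-1)^2}{V}\ge(\mathbb E|V-1|)^2,\qquad 1-\mathbb E\sqrt V\ge\frac{(\mathbb E|V-1|)^2}{8}. \tag{6}$$

The second inequality uses $\mathbb E(\sqrt V-1)^2=2-2\mathbb E\sqrt V$ and $\mathbb E(\sqrt V+1)^2\le4$.

The *gap* of a term of (3) is its value at $\mu$ minus its values at $\mu(1\pm f)/2$. Consider a term $a\,\psi(\rho)$, where $a$ is the total weight of a nonempty subset of $I(x)$ and $\rho=W_x/a$. Let $\alpha$ be the $\mu$-weighted mean of $f$ on that subset. The gap is $a\,(\psi(\rho)-\mathbb E\psi(\rho V))$, where

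$$V=\frac{1\pm\bar f_x}{1\pm\alpha}\quad\text{with probability }\frac{1\pm\alpha}{2}.$$

Here $\mathbb EV=1$ and $\mathbb E|V-1|=|\alpha-\bar f_x|$.

*Second sum.* Take $a=W_x^+$ and $\psi(\rho)=J(1-1/\rho)$. By (6), the gap is at least

$$J\,\frac{a^2(\alpha-\bar f_x)^2}{W_x}=J\,\frac{\langle v_x,f\rangle^2}{W_x}.$$

If $W_x^+=0$, both the term and $v_x$ vanish.

*Third sum.* Take $a=\mu_i$ and $\psi(\rho)=J\sqrt{\rho/k}$, and write $\rho_{ix}=W_x/\mu_i\ge1$. By (6), the gap is at least

$$\frac J8\,\mu_i\sqrt{\rho_{ix}/k}\,(f_i-\bar f_x)^2. \tag{7}$$

*First sum.* Fix $i$ and $s=2^j$, and let $\psi(\rho)=\rho/(\rho+s)$. For $x\in S_i$, let $V_x$ be the variable above with $\alpha=f_i$, using the same random sign for all $x$. Applying (6) to $(\rho_{ix}V_x+s)/(\rho_{ix}+s)$ gives

$$\psi(\rho_{ix})-\mathbb E\psi(\rho_{ix}V_x)\ge\frac{s\rho_{ix}^2}{(\rho_{ix}+s)^3}(f_i-\bar f_x)^2.$$

The coefficient is at least $2/27$ when $s/2\le\rho_{ix}\le s$.

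Put $F=F_i(s\mu_i)=\sum_{x\in S_i}\psi(\rho_{ix})$ and $\widetilde F=\sum_{x\in S_i}\psi(\rho_{ix}V_x)$. The gap of term $(i,j)$ is $\mu_i\big(\sqrt{n_iF}-\mathbb E\sqrt{n_i\widetilde F}\big)$. By the tangent bound for the square root, it is at least

$$\frac{\mu_i}{2}\sqrt{\frac{n_i}{F}}\,\big(F-\mathbb E\widetilde F\big)\ge\frac{\mu_i}{27}\sum_{x\in S_i:\ s/2\le\rho_{ix}\le s}\sqrt{\frac{n_i}{F_i(W_x)}}\,(f_i-\bar f_x)^2. \tag{8}$$

The last step uses that $F_i$ is decreasing and that $W_x\le s\mu_i$ for these points.

If $\rho_{ix}\le k$, the pair $(i,x)$ appears in (8) for some $j\in\{1,\dots,J\}$. Then (7) and (8) together supply $\mu_ib_{ix}(f_i-\bar f_x)^2/27$. If $\rho_{ix}>k$, then $b_{ix}\le2J\sqrt{\rho_{ix}/k}$, and (7) alone supplies it. Adding all gaps proves the lemma. ∎

### B.2 Proof of Lemma 4.3

*Layers.* For $\theta>0$, let $X_\theta=\{x:W_x\ge\theta\}$, and define the forms

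$$M_\theta(f)=\sum_{x\in X_\theta}\frac{\langle v_x,f\rangle^2}{W_x},\qquad K_\theta(f)=\sum_{x\in X_\theta}W_x\bar f_x^2,\qquad D_\theta(f)=\sum_{x\in X_\theta}\sum_{i\in I(x)}\mu_ib_{ix}f_i^2.$$

Since $\int_0^\infty M_\theta\,d\theta=\sum_xv_xv_x^\top$, the quantity to bound is

$$\int_0^\infty\operatorname{tr}\big((\mathcal E+\iota\,\mathrm{Id})^{-1}M_\theta\big)\,d\theta.$$

By Cauchy–Schwarz, $\sum_{i\in I(x)}\mu_ib_{ix}\le2JW_x$. Together with $f_i^2\le2(f_i-\bar f_x)^2+2\bar f_x^2$, this gives

$$D_\theta/2\preceq L+2JK_\theta. \tag{9}$$

*Reduction to a diagonal matrix.* Put $A=JM_\theta$, $G=L+\iota\,\mathrm{Id}$ and $P=2JK_\theta$. Then $\mathcal E+\iota\,\mathrm{Id}\succeq A+G$. Inversion reverses the order on positive definite matrices, so

$$\begin{aligned}\operatorname{tr}\big((\mathcal E+\iota\,\mathrm{Id})^{-1}A\big)&\le\operatorname{tr}\big((A+G)^{-1}A\big)=N-\operatorname{tr}\big((A+G)^{-1}G\big)\\&\le N-\operatorname{tr}\big((A+G+P)^{-1}G\big)=\operatorname{tr}\big((A+G+P)^{-1}(A+P)\big)\\&\le\operatorname{tr}\big((D_\theta/2+\iota\,\mathrm{Id})^{-1}(A+P)\big),\end{aligned}$$

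where the last step is (9).

The matrix $D_\theta$ is diagonal. The $i$-th diagonal entries of $M_\theta$ and $K_\theta$ are each at most $\mu_i^2\sum_{x\in S_i\cap X_\theta}1/W_x$. Dividing by $J$, we obtain

$$\operatorname{tr}\big((\mathcal E+\iota\,\mathrm{Id})^{-1}M_\theta\big)\le6\sum_i\mu_ia_i(\theta),\qquad a_i(\theta)=\frac{\sum_{x\in S_i\cap X_\theta}1/W_x}{\sum_{x\in S_i\cap X_\theta}b_{ix}},$$

with $a_i(\theta)=0$ when the sums are empty. It remains to show that $\int_0^\infty a_i\le12$.

*The integral.* Fix $i$ and write $F=F_i$. Let $m(\theta)$ be the average of $1/W_x$ over $S_i\cap X_\theta$, or $0$ if this set is empty. We claim that

$$m(\theta)\le\frac1{\max\{\theta,\mu_i\}},\qquad m(\theta)\le-4\,\frac{F'(\theta)}{F(\theta)}. \tag{10}$$

The first bound is immediate. For the second, $-F'/F$ is the average of $1/(W_x+\theta)$ over $S_i$ with weights $W_x/(W_x+\theta)$. The points with $W_x<\theta$ have the largest values, so deleting them cannot raise this average. On the remaining points, the weights lie in $[1/2,1]$ and $1/(W_x+\theta)\ge1/(2W_x)$. This proves (10).

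Every $x\in S_i\cap X_\theta$ satisfies

$$b_{ix}\ge\min\big\{J,\sqrt{n_i/F(\theta)}\big\}+J\sqrt{\theta/(k\mu_i)}.$$

We use the first summand for $\theta\le k\mu_i$ and the second for larger $\theta$. This gives

$$\int_0^\infty a_i\le\int_0^\infty m(\theta)\sqrt{\frac{F(\theta)}{n_i}}\,d\theta+\frac1J\int_0^{k\mu_i}m(\theta)\,d\theta+\frac1J\int_{k\mu_i}^\infty m(\theta)\sqrt{\frac{k\mu_i}{\theta}}\,d\theta.$$

By (10), the first term is at most $4\int_0^\infty(-F')/\sqrt{n_iF}=8$, because $F$ decreases from $n_i$ to $0$. The second is at most $(1+\ln k)/J\le2$, and the third is at most $2/J\le2$. ∎

### B.3 Proof of Lemma 4.4

*Gradients are budgets.* By homogeneity, $\langle\nu,\nabla\Phi(\nu)\rangle=\Phi(\nu)$. Concavity then gives $\langle\mu,\nabla\Phi(\nu)\rangle\ge\Phi(\mu)\ge0$ for all positive $\mu$. In particular, $\nabla\Phi(\nu)\ge0$. If all coordinates of $\nu$ are at least $\zeta$ and $\|\nu\|_1\le2$, then (4) gives

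$$\partial_i\Phi(\nu)\le\Phi(\nu)/\nu_i\le6Jn/\zeta.$$

We set $\Lambda=6Jn/\zeta$, for a value $\zeta\le1/N$ chosen below. All such gradients lie in $\mathcal B$.

*Answering a mixture.* Call the left side of (5) the payoff of the pair $(i,y)$. Given a distribution of full support on these pairs, let $\mu_i$ be the probability of expert $i$, and let $\nu_i^{x,s}$ be the probability that the expert is $i$ and $y_x=s$. Put $\tilde\nu^{x,s}=\nu^{x,s}+\zeta\mathbf 1$ and $\tilde\mu=\mu+2\zeta\mathbf 1$.

Answer with the vote $u_x$ under $\tilde\mu$ and with $B^{x,s}=\nabla\Phi(\tilde\nu^{x,s})$. We have $\langle\nu^{x,s},B^{x,s}\rangle\le\Phi(\tilde\nu^{x,s})$ and $\langle\mu,B\rangle\ge\Phi(\mu)$. The expected payoff is therefore at most

$$\sum_{x\in U}\sum_s\big[\langle\tilde\nu^{x,s},r(x,s,u_x)\rangle+\eta\,\Phi(\tilde\nu^{x,s})\big]-\eta|U|\,\Phi(\mu)+2\zeta nN.$$

By Proposition 4.1 for $\tilde\mu$, this is at most

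$$\frac{486(1+2\zeta N)}{\eta}+n\,|\Phi(\tilde\mu)-\Phi(\mu)|+2\zeta nN. \tag{11}$$

For $s\ge1$, the function $(a,w)\mapsto aw/(w+sa)$ has both partial derivatives in $[0,1]$. Move $\mu_i$ inside the square root in the first sum of (3). Each term of $\Phi$ is then, on $(0,3]^N$, either a Lipschitz function or the square root of one, with Lipschitz constant $\mathrm{poly}(n,k)$. Hence $|\Phi(\tilde\mu)-\Phi(\mu)|\le\mathrm{poly}(n,k)\sqrt\zeta$. A choice $\zeta=1/\mathrm{poly}(n,k)$, independent of $B$, $U$ and $\eta$, makes (11) at most $490/\eta$.

*Solving the game.* We use the method of Freund and Schapire (1999). Run exponential weights on the at most $N2^n$ pairs, maximizing payoff, and answer each round's distribution as above. Payoffs have absolute value at most $n(1+\Lambda)$. After $t$ rounds, every pair therefore has average payoff at most

$$\frac{490}{\eta}+C\,n(1+\Lambda)\sqrt{\frac{n+\log N}{t}}.$$

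This is at most $500/\eta$ for some $t=\mathrm{poly}(n,k)$. Payoffs are affine in the plan and $\mathcal B$ is convex, so the average plan satisfies (5).

Finally, the weight of a pair always has the form $\prod_{x\in U}w_{i,x}(y_x)$. The marginals $\mu$ and $\nu^{x,s}$ can thus be computed with $\mathrm{poly}(n,k)$ operations, without listing the pairs. ∎

## Appendix C. Proofs of the lower bounds

### C.1 Proof of Theorem 1.1(b)

By Bertrand's postulate there is a prime $q$ with $1/(2\gamma)\le q\le1/\gamma$, and so $q\ge k$. Let $\mathcal X$ be the disjoint union of $\mathbb F_q^2$ and $[d]$. The groups are $[d]$ and all lines whose slopes lie in a fixed set of size $k$. Membership is at most $k$. Distinct groups share at most one point, so no three points are shattered. Let $\mathcal H$ consist of all classifiers that are constant on $\mathbb F_q^2\cup\{1\}$. It has VC dimension $d$.

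*The term $\log k$.* Let $\beta=8\varepsilon$. For a line $g$ and a sign $\sigma$, let $\mathcal D_{g,\sigma}$ have inputs uniform on the plane and $\mathbb E[Y\mid X]=\sigma\beta\,\mathbf 1\{X\in g\}$. Then $p_g=1/q\ge\gamma$, and

$$\mathrm{Err}_g(Q)=\frac\beta q\sum_{x\in g}Q_x(-\sigma).$$

Draw $g$, $\sigma$ and $x\in g$ uniformly. A learner satisfying (2) has $\mathbb E\,Q_x(-\sigma)\le1/8+\delta<1/4$.

Given $x$ and $\sigma$, the sample has law $P_{x,\sigma}$, the average of $\mathcal D_{g,\sigma}^n$ over the $k$ lines through $x$. Let $P_0$ be its law under unbiased labels, and put $s=n\beta^2/q$. Summing over pairs of lines through $x$,

$$\chi^2(P_{x,\sigma}\|P_0)=\frac1{k^2}\sum_{g,g'}\Big[\Big(1+\frac{\beta^2|g\cap g'|}{q^2}\Big)^n-1\Big]\le\frac{e^s-1}{k}+\big(e^{s/q}-1\big)\le\frac{2(e^s-1)}{k}.$$

The last step uses $q\ge k$ and convexity.

Suppose that $s\le\log(1+k/8)$. Then $\chi^2\le1/4$, so each $P_{x,\sigma}$ is within total variation $1/4$ of $P_0$. Thus $P_{x,+}$ and $P_{x,-}$ are within $1/2$ of each other, and every guess of $\sigma$ errs with probability at least $1/4$. This is a contradiction. Therefore

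$$n>\frac{\log(1+k/8)}{128\,\gamma\varepsilon^2}.$$

*The terms $d$ and $\log(1/\delta)$.* We use the classical agnostic lower bound in the form of Okoroafor (2026, Proposition 3.5). For $\varepsilon\le1/256$ and $\delta'\le1/16$, learning a class of VC dimension $d$ to zero-one excess risk $\varepsilon$ with confidence $1-\delta'$, even by randomized predictors, takes at least

$$m_0=\max\Big\{\frac{d}{2^{20}\varepsilon^2},\ \frac{\log(1/\delta')}{2^{16}\varepsilon^2}\Big\}$$

samples.

Place an arbitrary labeled distribution on $[d]$ with total mass $\gamma$, and put the remaining mass on one fixed labeled point of the plane. By Lemma 2.2, with probability at least $1-\delta$, at most $2\gamma n+\log(1/\delta)$ examples fall in $[d]$. Simulating our learner thus gives a single-group learner with that many samples and $\delta'=2\delta$. Our assumptions on $\varepsilon$ and $\delta$ imply $m_0\ge12\log(1/\delta)$, so $2\gamma n\ge\frac{11}{12}m_0$. The larger of the two lower bounds on $n$ proves the claim. ∎

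### C.2 Proof of Proposition 1.3

*Part (a).* Let $M=\lceil24e^m\rceil$ and $\Delta=12M^2$. Take a complete $\Delta$-ary tree of depth $M+1$. The inputs are its edges, uniformly distributed, and $\gamma$ is $\Delta$ divided by the number of edges. Each internal vertex defines the group of its incident edges. An edge has label $(-1)^j$, where $j$ is the depth of its upper end.

The best hypothesis of a vertex is correct on its child edges and wrong on its parent edge. Let $g$ be the group of the root $o$, whose optimal risk is zero. On the edge to a child $o'$, the round-$t$ predictor errs with probability $w_{o'}/(w_o+w_{o'})$. We show that this ratio has mean at least $1/3$ for every $t$ and $o'$.

Mark $o$ and $o'$, and scan the rounds $t-1,\dots,1$. When the drawn edge leads from a marked vertex to a child, mark that child and call it an offspring of the vertex. If the child was already marked, record a *collision* and mark an unmarked child instead. Stop if $M$ vertices are marked. All marked vertices are internal.

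In each scanned round, each marked vertex has an offspring with probability $\gamma$, and these events are disjoint. So the family trees of $o$ and $o'$, with offspring ordered by time, are exchangeable. The expected number of marked vertices is at most $2(1+\gamma)^T\le2e^m$, so it reaches $M$ with probability at most $1/12$. A collision occurs with probability at most $M^2/\Delta=1/12$.

Suppose that neither happens. In the rounds preceding the one where it was marked, a vertex then met only its own offspring, and was correct against each of them. By induction, its weight at that time is a function of its ordered family tree, and this function is the same for all vertices.

Define a ratio from the two family trees by this function, on all outcomes. By exchangeability it has mean $1/2$. It equals $w_{o'}/(w_o+w_{o'})$ with probability at least $5/6$, so the latter has mean at least $1/3$. Averaging over $t$ and $o'$ proves (a).

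*Part (b).* Let $\beta=4\varepsilon\le1/2$. Under $\mathcal D_0$ every label has mean $\beta$. Under $\mathcal D_x$ the mean at $x$ is changed to $-\beta$. Let $A_x$ be the event

$$Q_x(-1)\ge\frac34\qquad\text{and}\qquad\gamma\sum_{x'}Q_{x'}(-1)\le\frac{\varepsilon_0}{\beta}+\gamma.$$

The guarantees on $\{x\}$ and on $\mathcal X$ imply that $A_x$ has probability at least $1/2$ under $\mathcal D_x$.

For any $Q$, the fraction of points $x$ at which $A_x$ holds is at most $\frac43(\varepsilon_0/\beta+\gamma)\le2\varepsilon_0/\varepsilon$. Hence some $A_x$ has probability at most $2\varepsilon_0/\varepsilon$ under $\mathcal D_0$. By data processing,

$$\frac12\log\frac{\varepsilon}{2\varepsilon_0}-\log2\le\mathrm{KL}(\mathcal D_x^n\|\mathcal D_0^n)=n\gamma\beta\log\frac{1+\beta}{1-\beta}\le48\,n\gamma\varepsilon^2.$$

Rearranging proves (b). ∎
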